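# When Is Boosting a Regularized Path?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset, Zhu and Hastie described boosting with small steps as following, approximately and sometimes exactly, the path of $l_1$-constrained minimizers of its loss. We ask for which dictionaries of weak learners boosting is a regularized path, allowing any penalty at all. We show that there are only two possibilities. In the first, the small-step limit of boosting is the $l_1$ path, for every data set and every smooth loss with positive curvature. In the second, there are two labelings of the same inputs such that the model boosted on each is beaten, in training loss, by the model boosted on the other. No penalty, convex or not, can produce this behavior. We then find all finite dictionaries of classifiers for which the first possibility holds, without assuming linear independence. Up to sign changes and free combination on disjoint regions, there are two families: the decision stumps on one ordered variable, and the splits of one categorical variable together with one arbitrary additional classifier.

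**Keywords:** boosting, regularized optimization, forward stagewise fitting, implicit regularization, polytopes

## 1. Introduction and Outline

Boosting builds an additive model

$$F(x)=\sum_j \beta_j h_j(x) \tag{1}$$

from a finite dictionary $\mathcal H$ of weak learners. In ε-boosting, each iteration moves one coefficient by ε, choosing the one along which the training loss falls fastest. Rosset et al. (2004) compare the model after $c/\varepsilon$ iterations with the solution of

$$\min_{\|\beta\|_1\le c}\ \sum_i C(y_i,F(x_i)). \tag{2}$$

They find that the two agree on some data sets and separate on others, and they relate the agreement to monotonicity of the optimal coefficient paths. On this basis they interpret early stopping as regularization.

Monotonicity is a property of the solutions to (2), so it is known only after the problem has been solved. The dictionary is chosen in advance. This suggests two questions:

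- For which dictionaries is boosting guaranteed to follow the $l_1$ path, whatever the data?
- For the other dictionaries, does boosting follow the path of some other penalty, to which $l_1$ is only an approximation?

We answer the first question by a condition on the faces of the convex hull of $\pm\mathcal H$, and call a dictionary *exact* if it satisfies this condition (Section 2). For an exact dictionary, ε-boosting converges to the $l_1$ path as $\varepsilon\to0$ (Section 3).

The answer to the second question is always negative (Section 4). If the dictionary is not exact, we construct two labelings of the same inputs, with training losses $L_1,L_2$, and two stopping times, such that the boosted models satisfy

$$L_1(\beta^{(2)})<L_1(\beta^{(1)})\qquad\text{and}\qquad L_2(\beta^{(1)})<L_2(\beta^{(2)}). \tag{3}$$

We call this a *swap*. Suppose each $\beta^{(k)}$ minimized $L_k$ under a constraint $R(\beta)\le s_k$, or minimized $L_k+\lambda_kR$ with $\lambda_k\ge0$. The first inequality would give $R(\beta^{(2)})>R(\beta^{(1)})$, and the second would give the reverse. A swap therefore excludes every penalty $R$, even one that is discontinuous or depends on the inputs.

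Our main result lists the exact dictionaries of $\pm1$-valued classifiers (Section 5). Together, the three results give the following characterization:

> Small-step boosting of classifiers is a regularized path, for any penalty whatever, if and only if the dictionary acts independently on the parts of a partition of the input space and, up to sign changes, consists on each part of either the stumps on one ordered variable, or the splits of one categorical variable and one more classifier. In that case it is the $l_1$ path.

Section 6 gives a swap on four points that can be checked by hand. Section 7 treats real-valued dictionaries.

### 1.1 Related Work

For squared error loss and a fixed design with linearly independent columns, Efron et al. (2004) show that the lasso and stagewise paths agree under a "positive cone" condition on the Gram matrix. Meinshausen et al. (2007) discuss it in terms of diagonal dominance. The result closest to ours is that of Hastie et al. (2007, Theorem 3), who verify the condition for piecewise constant bases in one variable. Our first family is the counterpart of that example for general losses. To our knowledge, the second family and the completeness of the list are new.

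For one fixed quadratic loss, the geometry is known from the study of gradient flows of one-homogeneous functionals. Burger et al. (2016) and Bungert et al. (2021) show that the flow agrees with the regularized path under an orthogonality condition. For polytopes, this is condition (i) of our Proposition 2 with a single weight vector. A strict version defines the "perfectly centered" polytopes studied by Fukuda and Weibel (2007). We need the condition for all weights at once, because repeated observations and the curvature of the loss both reweight the sample. This is what makes a combinatorial classification possible.

Vogt (2018) exhibits designs on which boosting and the lasso differ in sparse recovery. Zhao and Yu (2007) and Freund et al. (2017) modify boosting so that it tracks the lasso. For other algorithms, Dauber et al. (2020) and Vardi and Shamir (2021) give examples in which implicit regularization cannot be described by a penalty. Our test (3) is the weak axiom of revealed preference (Samuelson, 1938), applied to fitted models.

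## 2. Boosting in the Space of Fits

When the dictionary is large, the coefficients in (2) need not be unique. We therefore work with fitted values.

### 2.1 The Dictionary Polytope

We take the input space $X$ to be finite. For classifiers this costs nothing, since finitely many of them distinguish only finitely many kinds of input. Coefficients may have either sign, so we assume $\mathcal H=-\mathcal H$, and we set

$$P=\operatorname{conv}(\mathcal H)\subset\mathbb R^X .$$

The models with $\|\beta\|_1\le c$ then form the polytope $cP$. We write $\mathcal H|_S$ for the set of restrictions of dictionary functions to $S\subset X$.

A data set is a finite list of pairs $(x_i,y_i)$, in which inputs may repeat. If $S$ is its set of distinct inputs, the loss $L(f)=\sum_iC(y_i,f(x_i))$ is a function of $f\in\mathbb R^S$, and we restrict $\mathcal H$ and $P$ to $S$. Let $r(f)=-\nabla L(f)$.

**Algorithm 1** *ε-boosting*

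1. Set $F_0=0$.
2. For $t=1,2,\dots$:
   - (a) Choose $h_t\in\mathcal H$ maximizing $\langle r(F_{t-1}),h\rangle$, breaking ties arbitrarily.
   - (b) Set $F_t=F_{t-1}+\varepsilon h_t$.

Let $F^\varepsilon(c)$ be the piecewise linear path with $F^\varepsilon(t\varepsilon)=F_t$.

### 2.2 Loss Functions and the Small-Step Limit

We call a loss *smooth* if $C(y,\cdot)$ is three times continuously differentiable and has a positive second derivative. The exponential, binomial log-likelihood and squared error losses qualify. For such a loss, $L$ has a unique minimizer $\hat F(c)$ on $cP$. By compactness and uniqueness, $\hat F(c)$ is continuous in $c$.

An *η-path* for $L$ is a Lipschitz curve $F$ with $F(0)=0$ such that, for almost every $c$,

$$F'(c)\in P,\qquad \langle r(F(c)),F'(c)\rangle\ \ge\ \max_{v\in P}\langle r(F(c)),v\rangle-\eta .$$

**Lemma 1** *Fix a data set, a smooth loss and $T>0$. There is a constant $K$ such that any two η-paths stay within $K\sqrt\eta$ of each other on $[0,T]$. There is exactly one $0$-path, and $F^\varepsilon$ is within $O(\sqrt\varepsilon)$ of it on $[0,T]$.*

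We call the $0$-path the *boosting path*. The proof is a routine Gronwall argument, given in Appendix A.

### 2.3 The Face Condition

For a nonempty face $G$ of $P$, let $\operatorname{aff}G$ be its affine hull and $T_G$ the parallel linear subspace. For positive weights $w$, let $\langle f,g\rangle_w=\sum_xw_xf(x)g(x)$, and let $v_G(w)$ be the point of $\operatorname{aff}G$ with the smallest $w$-norm.

**Proposition 2** *The following are equivalent for a face $G$:*

*(i) $v_G(w)\in G$ for all positive weights $w$.*

*(ii) For every $Z\subset X$, if some point of $\operatorname{aff}G$ vanishes on $Z$, then some point of $G$ vanishes on $Z$.*

**Proof** Assume (i), and let $f\in\operatorname{aff}G$ vanish on $Z$. Take $w=1$ on $Z$ and $w=\delta$ elsewhere. The sum of squares of $v_G(w)$ over $Z$ is at most $\delta\|f\|_2^2$. Any limit point as $\delta\to0$ lies in $G$ and vanishes on $Z$.

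Assume (ii). A vertex satisfies (i) trivially, so write $\operatorname{aff}G=\{f_0+A\theta\}$, where $A$ has $d\ge1$ independent columns. We use a classical consequence of Cramer's rule and the Cauchy–Binet formula (see Ben-Tal and Teboulle, 1990). It states that the weighted least squares solution of $f_0+A\theta=0$ is a convex combination of the exact solutions of its nonsingular $d\times d$ subsystems. The subsystem with rows $Z$ yields the only point of $\operatorname{aff}G$ that vanishes on $Z$. By (ii) all these points lie in $G$, and hence so does $v_G(w)$. ■

We call $\mathcal H$ **exact** if every face of $P$ satisfies these conditions. The face $P$ itself always does, since it contains $0$.

Condition (ii) shows that exactness is preserved by the following operations:

- *Restriction* to a subset $S$. Every face of $P|_S$ is the restriction of a face of $P$.
- *Duplication* of an input point.
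- *Rescaling*, that is, multiplying all dictionary functions by one function with no zeros. When that function takes the values $\pm1$, we call this a *sign change*.
- Taking a *product*. For dictionaries $\mathcal H_1,\dots,\mathcal H_m$ on disjoint sets $X_1,\dots,X_m$, the product consists of all functions whose restriction to each $X_k$ lies in $\mathcal H_k$. Its faces are products of faces.

## 3. Boosting as Exact $l_1$ Constrained Fitting

**Theorem 3** *Assume $\mathcal H$ is exact. Then for every data set and every smooth loss, the boosting path is $\hat F$. Thus $F^\varepsilon(c)=\hat F(c)+O(\sqrt\varepsilon)$ on the training inputs, uniformly for bounded $c$. Every limit point, as $\varepsilon\to0$, of the coefficient vectors after $\lfloor c/\varepsilon\rfloor$ iterations solves (2).*

**Proof** Restrict the dictionary to the training inputs, and write $\hat r(c)=r(\hat F(c))$. Call a face $G$ *active at $c>0$* if $\hat F(c)\in cG$ and every point of $G$ maximizes $\langle\hat r(c),\cdot\rangle$ over $P$. By first-order optimality, the smallest face containing $\hat F(c)/c$ is active.

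Each face is active on a closed subset of $(0,\infty)$, and there are finitely many faces. Hence, for fixed $c>0$ and every $c'\ne c$ close enough to it, some face $G$ is active at both values. Then

$$d=\frac{\hat F(c')-\hat F(c)}{c'-c}\in\operatorname{aff}G,$$

and both $\hat r(c)$ and $\hat r(c')$ are orthogonal to $T_G$.

Since $L$ is a sum of functions of single coordinates, the mean value theorem gives positive weights $w$ with

$$\hat r(c)-\hat r(c')=(c'-c)\operatorname{diag}(w)\,d .$$

So $d$ is $w$-orthogonal to $T_G$, which means that $d=v_G(w)$. By exactness, $d\in G$.

Thus all sufficiently short difference quotients at $c$ lie in $P$ and maximize $\langle\hat r(c),\cdot\rangle$. As this holds for every $c>0$, the continuous curve $\hat F$ is Lipschitz and is a $0$-path. Lemma 1 gives the convergence of the fits. The coefficient vectors have $l_1$ norm at most $c$, so their limit points are feasible and optimal in (2). ■

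## 4. Boosting Without a Penalty

We now show that when exactness fails, no other penalty can take the place of $l_1$. Consider a classification loss $C(y,F)=\phi(yF)$ with $y\in\{-1,1\}$, where $\phi$ is twice continuously differentiable and $\phi'(0)<0<\phi''(0)$. All three losses of Section 2.2 have this form.

**Theorem 4** *Assume $\mathcal H$ is not exact. Then there are inputs $x_1,\dots,x_n$, two label vectors $y^{(1)},y^{(2)}\in\{-1,1\}^n$ and numbers $c_1,c_2>0$ with the following property. Let $\beta^{(k)}$ be the result of $\lfloor c_k/\varepsilon\rfloor$ iterations of ε-boosting on the labels $y^{(k)}$. For all sufficiently small ε, the swap (3) holds, with both differences bounded away from zero.*

**Proof** Choose a proper face $G$ and weights $w$ with $v_G(w)\notin G$. Choose $a$ such that $\langle a,v\rangle_w\le1$ on $P$, with equality exactly on $G$. We first construct a swap for the quadratic losses

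$$Q_u(f)=\tfrac12\|f-u\|_w^2 .$$

Let $F_u$ denote the boosting path for $Q_u$. By uniqueness, $F_{su}(sc)=sF_u(c)$ for $s>0$. The following lemma says that boosting can be steered to any point inside $G$, using a target that is arbitrarily far away.

**Lemma 5** *Let $f$ lie in the relative interior of $G$. There is a constant $K$ such that, for every sufficiently large $M$, some target $u=Ma+\xi$ with $\|\xi\|_w\le K$ satisfies $F_u(1)=f$ and $F_u'(c)\in G$ for almost all $c\le2$.*

Take any such $f$, and let $u_1$ be a target given by the lemma. For $c$ near $1$, the point $F_{u_1}(c)$ lies in the relative interior of $cG$. Suppose it minimized $Q_{u_1}$ over $cG$ for all these $c$. It would then be the $w$-projection of $u_1$ on $c\operatorname{aff}G$, that is,

$$F_{u_1}(c)=c\,v_G(w)+\Pi u_1,$$

where $\Pi$ is the $w$-projection on $T_G$. Its derivative would be $v_G(w)\notin G$, a contradiction.

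So for some $c_1>0$, the fit $f_1=F_{u_1}(c_1)\in c_1G$ does not minimize $Q_{u_1}$ over $c_1G$. By continuity, there are $g$ in the relative interior of $G$ and $0<c_2<c_1$ such that $f_2=c_2g$ satisfies

$$Q_{u_1}(f_2)<Q_{u_1}(f_1). \tag{4}$$

Apply the lemma to $g$, and put $u_2=c_2(Ma+\xi)$. Then $F_{u_2}(c_2)=f_2$. Since $\langle a,f_k\rangle_w=c_k$, for large $M$ we have

$$Q_{u_2}(f_1)-Q_{u_2}(f_2)=-Mc_2(c_1-c_2)+O(1)<0. \tag{5}$$

We now pass to the loss $\phi$. Let $\alpha=-\phi'(0)$ and $\kappa=\phi''(0)$. For small $\theta>0$, put $m_k=\theta\kappa u_k/\alpha$, so that $|m_k(x)|<1$, and define

$$L_k(f)=\sum_xw_x\Big[\frac{1+m_k(x)}2\,\phi(f(x))+\frac{1-m_k(x)}2\,\phi(-f(x))\Big]. \tag{6}$$

Expanding $\phi'$ at zero shows that, as $\theta\to0$,

$$\frac{L_k(\theta f)-L_k(0)}{\kappa\theta^2}\ \longrightarrow\ Q_{u_k}(f)-Q_{u_k}(0), \tag{7}$$

with values and gradients converging uniformly on bounded sets.

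For fixed $\theta$ and large $N$, repeat each input $x$ exactly $n_x=\lfloor Nw_x\rfloor$ times. In data set $k$, give the label $+1$ to $\lfloor n_x(1+m_k(x))/2\rfloor$ of these copies and $-1$ to the rest. As $N\to\infty$, the empirical loss divided by $N$ converges to (6) in the same sense.

Given $\eta>0$, choose $\theta$ small and then $N$ large. For all small ε, the rescaled path $c\mapsto F^\varepsilon(\theta c)/\theta$ on data set $k$ is then an η-path for $Q_{u_k}$ on $[0,c_k]$. By Lemma 1 it ends within $O(\sqrt\eta)$ of $f_k$. The strict inequalities (4) and (5) survive these approximations, and rounding the number of iterations changes the fits by $O(\varepsilon)$. This proves the theorem, with stopping parameters $\theta c_1$ and $\theta c_2$. ■

**Proof of Lemma** Let $\rho=\max_{v\in P}\|v\|_w$. Choose $\delta>0$ such that $f+\delta\xi/\|\xi\|_w\in G$ for all nonzero $\xi\in T_G$, and set $K=3\rho^2/\delta$.

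Let $M$ be so large that, whenever $\|\xi\|_w\le K$ and $F\in2P$, all maximizers of $\langle Ma+\xi-F,\cdot\rangle_w$ over $P$ lie in $G$. This gives the assertion about the derivative. It also shows that

$$\Phi(\xi)=F_{Ma+\xi}(1)-f$$

maps the ball of radius $K$ in $T_G$ into $T_G$. The boosting path for $Q_{u'}$ is an $O(\|u-u'\|_w)$-path for $Q_u$, so $\Phi$ is continuous by Lemma 1.

Let $\|\xi\|_w=K$, and write $F=F_{Ma+\xi}$ and $v=f+\delta\xi/K$. Since $\langle a,\cdot\rangle_w$ is constant on $G$, the optimality of $F'$ gives $\langle\xi-F,F'-v\rangle_w\ge0$. For almost every $c\le1$ we therefore have

$$\langle\xi,F'(c)-f\rangle_w\ \ge\ \delta K-2\rho^2>0 .$$

Integrating gives $\langle\xi,\Phi(\xi)\rangle_w>0$ on the boundary of the ball. If $\Phi$ had no zero, the map $\xi\mapsto-K\Phi(\xi)/\|\Phi(\xi)\|_w$ would have a fixed point by Brouwer's theorem, contradicting this inequality. ■

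## 5. The Exact Dictionaries of Classifiers

We now assume that all dictionary functions take the values $\pm1$, and define two families:

- The **stump dictionary** of a variable $z:X\to\mathbb R$ consists of the functions $\pm\operatorname{sign}(z-\tau)$ for $\tau\notin z(X)$. It includes the constants.
- The **categorical dictionary** of a variable $z$ and a classifier $v$ consists of all $\pm1$-valued functions of $z$, together with $\pm v$. The classifier $v$ is arbitrary. We call the level sets of $z$ its *levels*.

**Theorem 6** *A dictionary of classifiers is exact if and only if, after a sign change, it is a product of stump dictionaries and categorical dictionaries.*

### 5.1 The Two Families Are Exact

By Section 2.3, it suffices to check condition (ii) for each family. Let $G$ be a proper face, and let $f\in\operatorname{aff}G$ vanish on a nonempty set $Z$.

A stump dictionary restricts on $Z$ to a stump dictionary, whose distinct members are linearly independent when counted up to sign. Since $0$ is an affine combination of the restricted vertices of $G$, two of these must be negatives of each other. The midpoint of the corresponding vertices lies in $G$ and vanishes on $Z$.

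In a categorical dictionary, the functions of $z$ are the vertices of a cube. A proper face $G_0$ of this cube fixes the values $\sigma_l=\pm1$ on a nonempty set $I$ of levels. Apart from single vertices, the proper faces of $P$ are the sets $G_0$ and, if $v$ is not a function of $z$, their convex hulls with $v$ or with $-v$. By symmetry consider $v$. Then

$$f=tv+g(z),\qquad g(l)=(1-t)\sigma_l\ \text{ for } l\in I,$$

with $t=0$ when $G=G_0$.

If $Z$ meets no level in $I$, the center of $G_0$ vanishes on $Z$. Otherwise $tv(x)+(1-t)\sigma_l=0$ at some point, which forces $t=1/2$. Then $2g(z)=-v$ on $Z$ and $2g=\sigma$ on $I$. So some vertex $h$ of $G_0$ equals $-v$ on $Z$, and $(h+v)/2\in G$ vanishes there. This proves the "if" part of Theorem 6.

### 5.2 Local Structure of an Exact Dictionary

For the converse we need some terminology. The *size* of a dictionary is its number of classifiers, counted up to sign. The dictionary is *independent* if these classifiers are linearly independent. A sign pattern on $S\subset X$ is *forbidden* if it is not in $\mathcal H|_S$.

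**Lemma 7** *In an exact dictionary, every forbidden pattern contains a forbidden pattern on at most three points.*

**Proof** Suppose a minimal forbidden pattern has $k\ge4$ points. Restrict to these points, and change signs so that the pattern is $(1,\dots,1)$. By minimality, all $k$ patterns with a single $-1$ occur. They are the vertices of a face whose affine hull is the hyperplane $\sum_xf(x)=k-2$. The only point of this hyperplane that vanishes on the last $k-1$ coordinates is $(k-2,0,\dots,0)$. It lies outside $[-1,1]^k$, contradicting (ii). ■

**Lemma 8** *An exact independent dictionary of size at least four is a stump dictionary, up to a sign change.*

Call two points $x,x'$ *parallel* if $h(x)h(x')$ is the same for all $h\in\mathcal H$. The structure in Theorem 6 is preserved when parallel points are added. **We therefore assume that no two points are parallel.**

Under this assumption no pattern on two points is forbidden. On three points, at most one pair of opposite patterns is forbidden. Indeed, any two such pairs have representatives that differ in a single coordinate, which would forbid a pattern on two points.

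Call a triple *tight* if it has a forbidden pattern. Up to sign changes, call a set $S$:

- *ordered*, if $|S|\ge4$ and $\mathcal H|_S$ is a stump dictionary;
- *paired*, if $|S|=5$ and $\mathcal H|_S$ is a categorical dictionary whose levels have $2$, $2$ and $1$ points. We call the two-point levels its *couples*.

In an ordered set all triples are tight, and all subsets of at least four points are ordered. In a paired set the tight triples are exactly those containing a couple. Hence the union of the couples is its only four-point subset with all triples tight. The dictionary has size three on that subset, so a paired set contains no ordered set.

**Lemma 9** *If two tight triples of an exact dictionary share exactly one point, their union is ordered or paired.*

Lemmas 8 and 9 are proved in Appendix B.

### 5.3 From Local to Global Structure

**Completion of proof of Theorem 6** Join two points if they lie in a common tight triple. By Lemma 7, $\mathcal H$ is the product of its restrictions to the connected components of this graph. A single point carries a stump dictionary. We may therefore assume that $X$ is connected and contains a tight triple.

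**Case 1: $X$ contains an ordered set.** Let $Y$ be a maximal ordered set, and suppose $Y\ne X$. Some tight triple $B$ meets both $Y$ and its complement.

We can choose $B$ with two points in $Y$. If it has only one, take a triple $A\subset Y$ containing that point. By Lemma 9, $A\cup B$ is ordered or paired. In either case $A$ contains two points that form a tight triple with every other point of $A\cup B$.

So let $B=\{q,q',r\}$, with $q,q'\in Y$ and $r\notin Y$. Given distinct $x,x'\in Y$, choose a four-point set $Y'\subset Y$ containing $q,q',x,x'$. The tight triples $B$ and $Y'\setminus\{q'\}$ share exactly one point. Their union contains the ordered set $Y'$, so by Lemma 9 it is ordered. Thus every triple $\{x,x',r\}$ is tight.

It follows that at most one member of $\mathcal H|_Y$, up to sign, extends to $r$ with both values. If two did, we could choose $x$ where they agree and $x'$ where they differ, and all eight patterns would occur on $\{x,x',r\}$. Since $\mathcal H|_Y$ is independent, so is $\mathcal H|_{Y\cup\{r\}}$. By Lemma 8, $Y\cup\{r\}$ is ordered, a contradiction. Hence $X$ is ordered.

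**Case 2: $X$ contains no ordered set.** Now the union in Lemma 9 is always paired. We proceed in three steps.

*Step 1: some pair $\{p,p'\}$ forms a tight triple with every other point.* Choose a pair lying in the largest number $d$ of tight triples, and let $Y$ be the union of these triples. Suppose $Y\ne X$, and take a tight triple $B$ that meets $Y$ and contains a point $r\notin Y$. It cannot contain both $p$ and $p'$.

Some tight triple $\{p,p',k\}$ meets $B$ in exactly one point:

- If $B$ contains neither $p$ nor $p'$, take $k\in B\cap Y$.
- If $B$ contains one of them, say $p$, take $k\in Y\setminus(B\cup\{p'\})$. Such a point can be missing only if $d=1$, $Y=\{p,p',k\}$ and $B=\{p,k,r\}$. But then $\{p,k\}$ lies in two tight triples, contradicting $d=1$.

The union of these two triples is paired, so $d\ge3$. The pair $\{p,p'\}$ is not one of its couples, because $\{p,p',r\}$ is not tight. We may thus assume that $\{p,k\}$ is a couple, so that $\{p,k,r\}$ is tight.

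Let $k'\in Y\setminus\{p,p',k\}$. The triples $\{p,p',k'\}$ and $\{p,k,r\}$ also have a paired union in which $\{p,p'\}$ is not a couple. Each of $k,k'$ is therefore coupled with $p$ or $p'$, and all triples in $\{p,p',k,k'\}$ are tight.

Since $d\ge3$, there are two such points $k',k''$. The set $\{p,p',k,k',k''\}$ is the union of the tight triples $\{p,k,k'\}$ and $\{p,p',k''\}$, so it is paired. Yet it has two four-point subsets with all triples tight. This contradiction shows that $Y=X$.

*Step 2: after a sign change, only one pair $\pm v$ of classifiers separates $p$ from $p'$.* For every other point $k$, the value $h(k)$ is determined by $h(p)$ in exactly one of the two situations $h(p)=h(p')$ and $h(p)\ne h(p')$. In the other situation both values occur.

Suppose $k$ is determined in the first situation and $k'$ in the second. The dictionary on $\{p,p',k,k'\}$ then has size four. Its span contains the indicators of $k$ and $k'$ and projects onto $\mathbb R^{\{p,p'\}}$, so it is independent. By Lemma 8 these four points are ordered, which is excluded.

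So all points are determined in the same situation. Changing the sign at $p'$ if necessary proves the claim.

*Step 3: the dictionary is categorical.* Let $\mathcal H_0=\mathcal H\setminus\{\pm v\}$. Define the levels to be the classes of points that are parallel for $\mathcal H_0$. Change signs so that the members of $\mathcal H_0$ are constant on levels. Only $v$ distinguishes points within a level, so each level has at most two points. In particular $\{p,p'\}$ is a level.

We claim that no tight triple $B$ meets three different levels.

- Suppose such a $B$ contains $p$ (or, symmetrically, $p'$). A dictionary of size at most two makes two of any three points parallel, so $\mathcal H_0|_B$ has size three. Any three pairwise non-proportional vectors in $\{-1,1\}^3$ are independent. Together with $v$, they give an independent dictionary of size four on $B\cup\{p'\}$. This set is then ordered, which is excluded.
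- Suppose $B$ avoids $p$ and $p'$. By Step 1 and Lemma 9, $B\cup\{p,p'\}$ is paired. Its couples are $\{p,p'\}$ and some $\{k,k'\}\subset B$. Then $\{k,k',p\}$ is tight and meets three levels, which is the previous case.

Let $\mathcal H_1\supset\mathcal H$ be the categorical dictionary of these levels and $v$. A tight triple meets at most two levels, so $\mathcal H_1$ has size at most three on it, and hence agrees with $\mathcal H$ there. No member of $\mathcal H_1$ therefore contains a forbidden pattern on three points. By Lemma 7, $\mathcal H_1=\mathcal H$. ■

### 5.4 Implications of Theorem 6

Exactness passes to subsets, so one bad configuration of inputs is enough to produce a swap. This settles the common dictionaries.

**Stumps in several variables.** On a $2\times3$ grid, the stumps form an independent dictionary of size four with six non-parallel points. A stump dictionary of size four in one variable has only four such points. By Lemma 8, the dictionary is not exact.

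**Trees with up to $k\ge3$ leaves.** On $k+1$ points of an axis-parallel line, only the two alternating patterns are forbidden. By Lemma 7 the dictionary is not exact, even in one variable.

**Linear classifiers.** By Lemma 7, an exact dictionary that shatters every triple must contain all classifiers. Half-planes therefore fail on any four points with no three collinear.

Exactness does not, however, require a small dictionary. A categorical dictionary with $k$ levels can have size $2^{k-1}+1$ on only $k+1$ points, and Theorem 3 applies to it.

## 6. An Example

Take the four inputs $(0,0)$, $(-1,0)$, $(1,0)$, $(0,1)$, with real responses and squared error loss. Up to sign, the decision stumps on these points are

$$h_0=(1,1,1,1),\quad h_1=(1,-1,1,1),\quad h_2=(1,1,-1,1),\quad h_3=(1,1,1,-1).$$

For the response $y^{(1)}=(16,1,1,1)$, the boosting path uses $h_0$ until $c=1$, when the residual is $(15,0,0,0)$. It then uses $h_1,h_2,h_3$ equally. After a further time $\tau$, each of these has inner product $15-4\tau/3$ with the residual, while $h_0$ has $15-2\tau$. They therefore remain optimal for $\tau\le9$. At $c=10$ the fit is $(10,4,4,4)$.

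For $y^{(2)}=(21,0,0,0)$, the path uses $h_1,h_2,h_3$ equally from the start. At $c=9$ the fit is $(9,3,3,3)$. The residual sums of squares are:

| Response | Its own boosted fit | The other boosted fit |
|---|---|---|
| $y^{(1)}=(16,1,1,1)$ | 63 | 61 |
| $y^{(2)}=(21,0,0,0)$ | 171 | 169 |

Each response is fitted better by the model that was trained on the other. No penalty has both models on its regularized paths.

## 7. Discussion

Theorems 3 and 4 hold for real-valued dictionaries, so we may ask how much is lost by restricting Theorem 6 to classifiers.

**Proposition 10** *Let $\mathcal H$ be a real-valued dictionary.*

*(a) If $\mathcal H$ is exact, then at every point $x$, each vertex $h$ of $P$ has $h(x)=0$ or $|h(x)|=\max_{g\in\mathcal H}g(x)$.*

*(b) Let $\mathcal H=\{\pm h_1,\dots,\pm h_J\}$, with the $h_j$ linearly independent. Then $\mathcal H$ is exact if and only if, on every $Z\subset X$, the distinct nonzero restrictions of the $h_j$, counted up to sign, are linearly independent.*

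**Proof** (a) Suppose $0<h(x)<\max_gg(x)$. Some edge of $P$ starting at $h$ increases the value at $x$. Its affine hull contains a function vanishing at $x$, but the edge does not. Negative values are handled by symmetry.

(b) Sufficiency follows as for stumps in Section 5.1, except that now a vertex may itself vanish on $Z$.

For necessity, suppose $f=\sum_j\beta_jh_j\ne0$ is, up to scale, the only function in the span that vanishes on some set $Z'$. Every choice of signs $\sigma_j$ gives a face $\operatorname{conv}\{\sigma_jh_j\}$. If $s=\sum_j\sigma_j\beta_j\ne0$, then $f/s$ is the only point of its affine hull that vanishes on $Z'$. By (ii), the nonzero terms $\sigma_j\beta_j$ then all have the same sign.

Suppose $\beta$ has at least two nonzero entries. Take $\sigma$ to agree with the signs of $\beta$ except at one nonzero entry $j$. Then $s$ must be zero, so $|\beta_j|=\|\beta\|_1/2$. In all cases, therefore, $f$ is a multiple of some $h_j$ or $h_j\pm h_k$.

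Now extend a basis of the evaluation functionals at points of $Z$ to a basis of all evaluation functionals. The dual basis shows that the functions vanishing on $Z$ are spanned by functions $f$ of the kind just considered. So all linear relations on $Z$ are generated by relations $h_j=0$ and $h_j=\pm h_k$, which is the claim. ■

By part (a), Theorem 6 also classifies the exact dictionaries whose functions have no zeros, after rescaling and discarding functions that are not vertices of $P$. Part (a) also excludes linear and polynomial dictionaries whenever their members are linearly independent and two of them have different nonzero magnitudes at some input.

Zeros do allow further examples. If $X$ is the node set of a rooted tree, the indicators of the paths from the root to the individual nodes satisfy (b).

Our negative results concern guarantees over all data sets. They do not prevent the two paths from being close, or equal, on particular data, as in the experiments of Rosset et al. (2004). They also do not bear on convergence to a maximum margin separator.

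## 8. Summary and Future Work

We have determined when early stopping of boosting can be identified with regularized optimization:

- For every finite dictionary on a finite input space, small-step boosting either always follows the $l_1$ path, or admits a swap that excludes every penalty.
- For classifiers, the first alternative holds exactly for products of stump and categorical dictionaries, up to sign changes.

Two questions remain open:

- Is there an explicit list of the exact dictionaries with values in $\{-1,0,1\}$? Proposition 2 gives a finite test and Proposition 10 handles the independent case, but we have no general structure theorem.
- What happens if only separable data are allowed? The swaps of Theorem 4 repeat inputs with both labels. Without such noise the list may be longer, and it may depend on the loss.

## Appendix A. The Small-Step Limit

**Proof of Lemma 1** On $[0,T]$, all η-paths stay in the compact convex set $TP$. There the Hessian of $L$ is Lipschitz and uniformly positive definite. For two η-paths $F$ and $\tilde F$, put

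$$D=L(\tilde F)-L(F)-\langle\nabla L(F),\tilde F-F\rangle .$$

This lies between two positive constant multiples of $\|\tilde F-F\|^2$. Almost everywhere,

$$\begin{aligned}D'&=\langle\nabla L(\tilde F)-\nabla L(F),\tilde F'\rangle-\langle\nabla^2L(F)(\tilde F-F),F'\rangle\\&=\langle r(F),\tilde F'-F'\rangle+\langle r(\tilde F),F'-\tilde F'\rangle+O(\|\tilde F-F\|^2)\\&\le2\eta+K_1D\end{aligned}$$

for a constant $K_1$. Since $D(0)=0$, Gronwall's inequality gives $D=O(\eta)$. This proves the first claim and the uniqueness of the $0$-path.

The gradient changes by $O(\varepsilon)$ during one iteration, so $F^\varepsilon$ is an $O(\varepsilon)$-path. These paths therefore converge uniformly to a limit $F$, at rate $O(\sqrt\varepsilon)$. The difference quotients of $F$ lie in $P$. Passing to the limit in the integrated η-path inequality gives

$$\int_0^T\langle r(F),F'\rangle\,dc=L(0)-L(F(T))\ \ge\ \int_0^T\max_{v\in P}\langle r(F),v\rangle\,dc .$$

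The left integrand never exceeds the right one, so they agree almost everywhere. Thus $F$ is a $0$-path. ■

## Appendix B. Small Configurations of Classifiers

Throughout this appendix, $\mathcal H$ is an exact dictionary of classifiers. A *corner* is a set of four patterns on three points, consisting of a pattern $u$ and the three patterns that differ from it in one coordinate.

**Lemma 11** *(a) The vertices of a face never restrict to a corner.*

*(b) Suppose $\{h_1,h_2,h_3,h_4\}$ and $\{h_1,h_2,h_3,-h_4\}$ are both vertex sets of faces. Count the vectors $(h_1(x),\dots,h_4(x))$, $x\in X$, up to sign. At most two of them have coordinate product $+1$, and at most two have coordinate product $-1$.*

**Proof** The affine hull of a corner is $\mathbb R^3$, while its convex hull lies in $\{f:\langle u,f\rangle\ge1\}$. So (a) follows from condition (ii).

For (b), suppose three of the vectors have the same product. Replacing $h_4$ by $-h_4$ if necessary, we may take this product to be $-1$. At each of the three points, exactly one classifier then disagrees with the other three, and it is a different classifier at each point. This is a corner. ■

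### B.1 Independent Dictionaries

**Proof of Lemma 8** By independence, any four of the classifiers, with any signs, are the vertices of a face. Their value vectors span $\mathbb R^4$, so by Lemma 11 there are exactly two of each product, up to sign.

After negating and permuting classifiers, two of these vectors are $(+,+,+,+)$ and $(+,+,-,-)$. Each of the other two singles out one classifier. They cannot single out the first two classifiers, or the last two, since the remaining two classifiers would then coincide. So we may take the four vectors to be

$$(+,+,+,+),\quad(+,+,+,-),\quad(+,+,-,-),\quad(+,-,-,-).$$

Thus any four of the classifiers form a stump dictionary, up to a sign change.

Now make a sign change so that $h_1\equiv1$. Fix a point $x_0$, and choose the representatives $h_j$ with $h_j(x_0)=1$. For $j\ge2$, put $A_j=\{x:h_j(x)=-1\}$. These sets are distinct and nonempty.

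In a stump dictionary, the classifiers with a given value at $x_0$ can be listed so that the value at each point changes at most once along the list. To obtain the list, move the threshold upward from $x_0$, and then continue from the bottom with the opposite orientation. Reading such a list in both directions from $h_1$ shows that any three of the $A_j$ form at most two chains under inclusion, with sets from different chains disjoint.

Consequently, being nested is an equivalence relation on all the $A_j$. It has at most two classes, and sets in different classes are disjoint. Change signs on the largest set of one class. The sets $\{h_j=-1\}$, $j\ge1$, then form a single chain that begins with the empty set and avoids $x_0$. This is the stump dictionary of the variable that counts how many of these sets contain $x$. ■

### B.2 Five Points

**Proof of Lemma 9** Restrict to the union of the tight triples $A=\{p,p',q\}$ and $B=\{q,q',r\}$.

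*Step 1: normalization.* Choose forbidden patterns on $A$ and $B$ that disagree at $q$. Their combination on $\{p,p',q',r\}$ is forbidden, since either value at $q$ completes one of them. By Lemma 7 it contains a forbidden pattern on three points. By symmetry, we may take these points to be $p,p',q'$.

Change signs so that the chosen pattern on $B$ is $(+,+,+)$ and the chosen pattern on $(p,p')$ is $(+,-)$. Then

$$(h(p),h(p'))=(+,-)\ \Longrightarrow\ h(q)=+1,\quad h(q')=-1. \tag{8}$$

Every classifier has sum $\pm1$ on $B$. Those with sum $+1$ are the vertices of a face $G$, and they include exactly one of each pair $\pm h$. Each is negative at exactly one point of $B$, which we call its *type*. All three types occur.

A vertex of $G$ is determined by its type and its pattern on $(p,p')$. By (8) and its negation, the pattern $(+,-)$ occurs only with type $q'$, and $(-,+)$ only with type $q$. At least one of these two vertices exists, since $p$ and $p'$ are not parallel. Call it $g$.

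*Step 2: each of the patterns $(+,+)$ and $(-,-)$ occurs with at most two types.* Suppose $(s,s)$ occurs with all three. The vertex $g$ equals $s$ at exactly one of $p,p'$. Fixing that coordinate to $s$ gives a face of $G$ whose vertices are $g$ and these three. Restrict this face to the other one of $p,p'$ and to the two points of $B$ that are not the type of $g$. The result is a corner, contradicting Lemma 11.

*Step 3: the vertices of $G$ satisfy at most one linear relation, up to scale.* Consider a nonzero relation. Let $a_x$ and $b_x$ be the coefficients of the vertices of type $x$ with patterns $(+,+)$ and $(-,-)$, where absent vertices have coefficient zero. Subtracting the coordinates $p$ and $p'$ shows that the two mixed vertices have a common coefficient $t$. The remaining coordinates give

$$a_q+b_q=a_{q'}+b_{q'}=-t,\qquad a_r+b_r=0,\qquad\sum_xa_x=\sum_xb_x=-t. \tag{9}$$

If $t=0$, then $b=-a$, and by Step 2 the vector $a$ has exactly two nonzero entries, which are opposite.

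Suppose $t\ne0$. Type $r$ occurs with $(+,+)$ or $(-,-)$, and by Step 2 that pattern misses type $q$ or $q'$. By the symmetry of (9), assume $a_{q'}=0$, so that $b_{q'}=-t$. If $a_r\ne0$, then $b_r\ne0$, so $b_q=0$ by Step 2. This gives $a_q=-t$ and then $a_r=0$, a contradiction. Hence $a_r=b_r=0$, $a_q=-t$ and $b_q=0$.

In both cases the relation is a multiple of one of the form

$$h_1+h_2=h_3+h_4, \tag{10}$$

with four distinct vertices. There are only finitely many relations of this form, so the space of relations has dimension at most one.

*Step 4: conclusion.* Three classifiers admit at most four non-parallel points, so the dictionary has size at least four. If there is no relation, the five points are ordered by Lemma 8.

Otherwise, (10) shows that at each point the vector $(h_1,\dots,h_4)$ is, up to sign, one of

$$(+,+,+,+),\quad(+,-,+,-),\quad(+,-,-,+).$$

All three occur, since the $h_j$ are distinct up to sign. After a sign change, $\pm h_1,\dots,\pm h_4$ are therefore the eight functions of a variable with three levels. By Step 2 there are at most two further classifiers, up to sign. There is at least one, since no two points are parallel. If there is exactly one, each level has at most two points, and the set is paired.

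Suppose finally that there are two, $v$ and $v'$. By Step 3 they are linearly independent modulo the functions of the level. Hence the endpoints of any edge of the cube of level functions, together with $v$ and either of $\pm v'$, are the vertices of a face.

Let $S_l$ be the set of values of $(v,v')$ on level $l$, so that $|S_1|+|S_2|+|S_3|=5$. Take the edge along which level 1 varies while levels 2 and 3 have the values $1$ and $\sigma$. Lemma 11(b) gives

$$|S_1|+|S_2\cup\sigma S_3|\le4\qquad\text{for }\sigma=\pm1,$$

and the same holds for every permutation of the levels. The union has at least two elements for some $\sigma$, so each $|S_l|\le2$. We may thus assume $|S_1|=|S_2|=2$ and $S_3=\{s\}$. The inequalities then force $S_1=S_2=\{s,-s\}$. This means $v'=\pm v$, a contradiction. ■
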